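\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{corollary}{Corollary}[section]

\newcommand{\Pm}{\mathbf{P}}
\newcommand{\Sm}{\mathbf{S}}
\newcommand{\Zm}{\mathbf{Z}}
\newcommand{\Wm}{\mathbf{W}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Cl}{\mathcal{C}}
\newcommand{\Ie}{\mathcal{I}_\epsilon}
\newcommand{\Din}{D_t^{\mathrm{in}}}
\newcommand{\Dbtw}{D_t^{\mathrm{btw}}}

\title{A Short Proof of Multiscale Cluster Separation by Diffusion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A random walk on a dataset can reveal different clusterings at different times. The Multiscale Environment for Learning by Diffusion (MELD) of Murphy and Polk rests on a separation theorem: during an explicit interval of time, diffusion distances inside the clusters of a latent clustering are much smaller than those between them. We give a short, self-contained proof, which compares two rows of the transition matrix in $\ell^1$ and changes norm only in the last step. The separation ratio is obtained without a limiting matrix or a norm-distortion function, and with a better constant. The same estimate shows that the MELD model is always hierarchical, and it leads quickly to the recovery guarantees for the associated M-LUND algorithm. The original statements need three corrections, and we give a counterexample to the printed version in each case.
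\end{abstract}

\section{Introduction}\label{sec:intro}

Many datasets have useful partitions at several resolutions. Diffusion geometry~\cite{CL} relates resolution to time: a random walk forgets its position inside a well-connected group of points long before it leaves the group. For Markov chains, this picture goes back to Simon and Ando~\cite{SA} and was quantified by Meyer~\cite{Meyer}. Maggioni and Murphy~\cite{MM} used Meyer's estimate to bound diffusion distances and to analyze the Learning by Unsupervised Nonlinear Diffusion (LUND) algorithm.

Murphy and Polk~\cite{MP} extended this work to families of clusterings. Their central result, which we take as the main theorem of their paper, is the separation theorem \cite[Corollary 3.1]{MP}. It underlies both the definition of the MELD data model and the guarantees \cite[Propositions 4.2--4.4]{MP} for their multiscale algorithm, M-LUND. Its proof imports the theorem of Maggioni and Murphy, which in turn uses Meyer's theorem and an exact comparison of the $\ell^1$- and $\ell^2$-norms~\cite{BCCT}. Two auxiliary quantities enter along the way, and both must then be estimated away. The proof below reaches the separation ratio without introducing either.

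\subsection{Major Contributions}

The first contribution is a direct proof of the separation theorem (Lemma~\ref{lem:pair} and Theorem~\ref{thm:main}). It uses matrix norms and the Cauchy--Schwarz inequality, and it relies on no estimate from the papers above. The hypotheses and the time interval are those of~\cite{MP}.

The second contribution is a short derivation of the recovery guarantees (Theorem~\ref{thm:mlund}). Three assumptions made in~\cite{MP} turn out to be unnecessary: that the time intervals are disjoint, that the model is hierarchical, and that the clusters are not too strongly separated.

The statements of~\cite{MP} are false exactly as printed, and we prove them with the following corrections. The counterexamples are in Section~\ref{sec:examples}.
\begin{enumerate}
\item \emph{The weight.} The bounds of~\cite{MM} concern diffusion distances with the counting measure (see also their restatement in~\cite{CDHMW}), but~\cite{MP} quotes them for the weight $1/\pi$. We treat all weights at once. The printed separation ratio holds for the counting measure. For the weight $1/\pi$, it holds when $\pi_{\min}\geq 1/(2n)$, and it holds in general once $n$ is replaced by $1/\pi_{\min}$.
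\item \emph{A constant.} The leading factor $2$ in the between-cluster bound must be $\sqrt2$, which is sharp.
\item \emph{A density factor.} The proof of \cite[Corollary 4.2]{MP} takes for granted that no non-modal point is denser than a cluster mode. When that is true, our condition on the densities is no stronger than the printed one. In general, an additional factor is needed.
\end{enumerate}

\subsection{Notation and Outline}

The dataset $X$ has $n$ points, and $e_x$ is the standard row vector at $x\in X$. We write $\|\mathbf{A}\|_\infty=\max_i\sum_j|A_{ij}|$. This norm is submultiplicative, equals $1$ on stochastic matrices, and satisfies $\|v\mathbf{A}\|_1\leq\|v\|_1\|\mathbf{A}\|_\infty$ for row vectors $v$. Diffusion times count steps of the walk, so they are non-negative integers, and $0^0=1$.

Section~\ref{sec:background} collects definitions. Section~\ref{sec:meld} proves the separation theorem, and Section~\ref{sec:mlund} proves the recovery guarantees. Section~\ref{sec:examples} justifies the corrections and is not used in the proofs. Section~\ref{sec:conclusion} concludes.

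\section{Background}\label{sec:background}

\subsection{Background on Diffusion Geometry}

Let $\Pm$ be an irreducible, aperiodic transition matrix on $X$ with stationary distribution $\pi$. Usually $\Pm$ is obtained by normalizing the rows of a symmetric weight matrix $\Wm$, and it is then reversible.

\begin{definition}
For a weight $\nu:X\to(0,\infty)$, let $\|v\|_\nu^2=\sum_u v(u)^2\nu(u)$. The \emph{diffusion distance}~\cite{CL,MM} at time $t$ is $D_t(x,y)=\|(e_x-e_y)\Pm^t\|_\nu$. The \emph{effective size} of $X$ is $n_\nu=\nu_{\max}\sum_u 1/\nu(u)$.
\end{definition}

Thus $n_\nu=n$ for the counting measure $\nu\equiv1$, and $n_\nu=1/\pi_{\min}$ for $\nu=1/\pi$.

\subsection{Background on Nearly Reducible Markov Chains}

Let $\Cl=\{X_k\}_{k=1}^K$ be a partition of $X$ with $2\leq K<n$. For each $k$, split $\Pm$ according to $X_k$ and $X\setminus X_k$, and set
\[
\Pm=\begin{bmatrix}\Pm_{kk}&\Pm_{k*}\\ \Pm_{*k}&\Pm_k\end{bmatrix},
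\qquad
\Sm_{kk}=\Pm_{kk}+\Pm_{k*}(\mathbf{I}-\Pm_k)^{-1}\Pm_{*k}.
\]
The \emph{stochastic complement}~\cite{Meyer} is the block-diagonal matrix $\Sm$ with blocks $\Sm_{kk}$. It is stochastic, because $(\mathbf{I}-\Pm_k)^{-1}=\sum_{j\geq0}\Pm_k^j$ is non-negative and $\Pm_{*k}\one=(\mathbf{I}-\Pm_k)\one$.

As in~\cite{MP}, a \emph{latent clustering} is required to have primitive, diagonalizable blocks $\Sm_{kk}$. Write $\Sm=\Zm\Lambda\Zm^{-1}$ with $\Lambda$ diagonal. By the Perron--Frobenius theorem, the right eigenvectors of $\Sm$ with eigenvalue $1$ are constant on each cluster, and the other eigenvalues have modulus less than $1$. Let $\lambda$ be the largest of these moduli, which is denoted $|\lambda_{K+1}|$ in~\cite{MP}.

\begin{definition}
Let $\delta=\|\Pm-\Sm\|_\infty$, $\kappa=\|\Zm\|_\infty\|\Zm^{-1}\|_\infty$, and $E_t=\delta t+\kappa\lambda^t$. For $\epsilon>0$, let $\Ie$ be the set of times $t$ with $\delta t\leq\epsilon/2$ and $\kappa\lambda^t\leq\epsilon/2$.
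\end{definition}

For $\epsilon<2$, the set $\Ie$ consists of the positive integers in the interval used in~\cite{MP},
\[
[t_-,t_+]=\left[\frac{\log(2\kappa/\epsilon)}{\log(1/\lambda)},\frac{\epsilon}{2\delta}\right],
\]
where $t_-=0$ if $\lambda=0$. All of these quantities depend on $\Cl$. We omit the scale index $\ell$ of~\cite{MP}.

\subsection{Background on Diffusion Distances in Clustering}

Let $\Din$ be the largest diffusion distance between points of the same cluster, and let $\Dbtw$ be the smallest between points of different clusters. For $0<\epsilon<1/\sqrt n$, the clustering is \emph{$\epsilon$-separable} at time $t$~\cite{MP} if
\begin{equation}\label{eq:sep}
\frac{\Din}{\Dbtw}\leq\frac{\epsilon}{1/\sqrt n-\epsilon}.
\end{equation}
Part (b) of the separation theorem asserts \eqref{eq:sep} for $t\in\Ie$.

Part (a) bounds $\Din$ and $\Dbtw$ individually, and only that part requires the following notation. Let $\Sm^\infty=\lim_{t\to\infty}\Sm^t$, $s_x=e_x\Sm^\infty$, and $r_x=e_x\Pm^t-s_x$. Let $G_t\geq0$ be the least constant with $\|r_x\|_\nu\leq G_t\|r_x\|_1$ for all $x$. The bounds in~\cite{MM,MP} are written in terms of
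\[
\gamma(t)=\max_{x}\Bigg(1-\frac12\sum_u\bigg(\frac{|r_x(u)|}{\|r_x\|_2}-\frac1{\sqrt n}\bigg)^2\Bigg)^{-1}
=\max_x\frac{\sqrt n\,\|r_x\|_2}{\|r_x\|_1},
\]
where the second equality comes from expanding the square. So, for the counting measure, $G_t$ is exactly their factor $\gamma(t)/\sqrt n$.

\subsection{The LUND and M-LUND Clustering Algorithms}

Let $p:X\to(0,\infty)$ be a density estimate. We say that $y$ is \emph{denser} than $x$ if $p(y)>p(x)$, with ties broken by a fixed order. Let $\rho_t(x)$ be the diffusion distance from $x$ to the nearest denser point; for the densest point, let $\rho_t(x)=\max_yD_t(x,y)$. The \emph{score} of $x$ is $p(x)\rho_t(x)$.

LUND sorts the scores as $\mathcal{D}_1\geq\dots\geq\mathcal{D}_n$ and finds the index $\hat K$ that maximizes $\mathcal{D}_k/\mathcal{D}_{k+1}$.\footnote{Algorithm 1 of~\cite{MP} has ``argmin'' here, but the analysis in that paper uses the maximizer.} It gives distinct labels to the $\hat K$ points of highest score. Each remaining point, in decreasing order of density, takes the label of its nearest denser point. We denote the output by $\hat\Cl_t$.

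M-LUND has parameters $\beta>1$ and $\tau\in(0,1)$. Let $1=\omega_1,\omega_2,\dots,\omega_n$ be the eigenvalues of $\Pm$ in non-increasing order of modulus. The algorithm runs LUND at the \emph{sampled times}
\[
0,1,\beta,\dots,\beta^T,\qquad T=\Big\lceil\log_\beta\log_{|\omega_2|}\big(\tau\pi_{\min}/2\big)\Big\rceil .
\]
If $\beta^j$ is not an integer, our convention is that both adjacent integers are sampled. Let $J$ be the set of sampled times at which $2\leq\hat K<n/2$. The algorithm selects a clustering $\hat\Cl_t$, $t\in J$, that minimizes $V(t)=\sum_{s\in J}\mathrm{VI}(\hat\Cl_t,\hat\Cl_s)$. Here $\mathrm{VI}(\Cl,\Cl')=H(\Cl)+H(\Cl')-2I(\Cl,\Cl')$ is the variation of information~\cite{Meila}, $H$ is entropy, and $I$ is mutual information.

\section{Separation in the MELD Data Model}\label{sec:meld}

We work with the $\ell^1$ distance $L_t(x,y)=\|(e_x-e_y)\Pm^t\|_1$. The advantage of this norm is that two probability vectors with disjoint supports are at distance exactly $2$, whatever their shapes. Consequently, we need no information about the equilibrium inside a cluster.

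\begin{lemma}\label{lem:pair}
Let $\Cl$ be a latent clustering and let $t\in\Ie$. Then $L_t(x,y)\leq2\epsilon$ if $x$ and $y$ lie in the same cluster, and $L_t(x,y)\geq2-\epsilon$ otherwise.
\end{lemma}

\begin{proof}
Since $\Pm$ and $\Sm$ are stochastic, for every $t$,
\begin{equation}\label{eq:telescope}
\|\Pm^t-\Sm^t\|_\infty=\Big\|\sum_{j=0}^{t-1}\Pm^j(\Pm-\Sm)\Sm^{t-1-j}\Big\|_\infty\leq\delta t .
\end{equation}
So, with $v=e_x-e_y$, the number $L_t(x,y)$ is within $2\delta t\leq\epsilon$ of $\|v\Sm^t\|_1$. If $x$ and $y$ lie in different clusters, then $e_x\Sm^t$ and $e_y\Sm^t$ have disjoint supports, and $\|v\Sm^t\|_1=2$. If they lie in the same cluster, then $v$ annihilates each column of $\Zm$ with eigenvalue $1$, and $\|v\Sm^t\|_1=\|(v\Zm)\Lambda^t\Zm^{-1}\|_1\leq2\kappa\lambda^t\leq\epsilon$.
\end{proof}

\begin{theorem}[Separation]\label{thm:main}
Let $\Cl$ be a latent clustering and let $\nu$ be any weight.
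\begin{enumerate}[(a)]
\item For every $t\geq0$,
\[
\Din\leq2G_tE_t,\qquad \Dbtw\geq\sqrt2\,\min_{x\in X}\|s_x\|_\nu-2G_tE_t .
\]
If $t\in\Ie$, then $E_t$ may be replaced by $\epsilon$.
\item If $0<\epsilon<2$ and $t\in\Ie$, then
\[
\frac{\Din}{\Dbtw}\leq\eta_\epsilon:=\frac{\sqrt{2n_\nu}\,\epsilon}{2-\epsilon}.
\]
In particular, if $\epsilon<1/\sqrt n$ and $n_\nu\leq2n$, as is always the case for the counting measure, then $\Cl$ is $\epsilon$-separable at every $t\in\Ie$.
\end{enumerate}
\end{theorem}

\begin{proof}
We begin with (b). The vector $z=(e_x-e_y)\Pm^t$ sums to zero, so $|z(u)|\leq\|z\|_1/2$ for all $u$. This fact and the Cauchy--Schwarz inequality give, respectively,
\[
\|z\|_\nu^2\leq\frac{\nu_{\max}}{2}\|z\|_1^2,\qquad \|z\|_1^2\leq\|z\|_\nu^2\sum_u\frac1{\nu(u)} .
\]
Apply the first inequality within clusters and the second between them. Lemma~\ref{lem:pair} yields $\Din/\Dbtw\leq\sqrt{n_\nu/2}\cdot2\epsilon/(2-\epsilon)=\eta_\epsilon$. If $n_\nu\leq2n$ and $\epsilon<1/\sqrt n$, then $\eta_\epsilon\leq\sqrt n\epsilon/(1-\epsilon/2)\leq\sqrt n\epsilon/(1-\sqrt n\epsilon)$, which gives \eqref{eq:sep}.

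For (a), we have $\|\Sm^t-\Sm^\infty\|_\infty=\|\Zm(\Lambda^t-\Lambda^\infty)\Zm^{-1}\|_\infty\leq\kappa\lambda^t$. By \eqref{eq:telescope}, $\|r_x\|_1\leq E_t$, so $D_t(x,y)$ is within $2G_tE_t$ of $\|s_x-s_y\|_\nu$. Within a cluster $s_x=s_y$, since the columns of $\Sm^\infty$ are fixed by $\Sm$. Between clusters the supports are disjoint, so $\|s_x-s_y\|_\nu^2=\|s_x\|_\nu^2+\|s_y\|_\nu^2$.
\end{proof}

For an arbitrary weight and $\epsilon<1/\sqrt{n_\nu}$, the same comparison gives \eqref{eq:sep} with $n_\nu$ in place of $n$. The remaining guarantees do not use part (a).

\subsection{Applications to Hierarchical Clustering}

From now on, let $0<\epsilon<2/3$. Since $n\geq3$, this includes the range $\epsilon<1/\sqrt n$ of~\cite{MP}.

\begin{corollary}\label{cor:nested}
Let $\Cl$ and $\Cl'$ be latent clusterings, and let $t\in\Ie(\Cl)$ and $t'\in\Ie(\Cl')$. If $t\leq t'$, then $\Cl$ refines $\Cl'$. In particular, $t=t'$ implies $\Cl=\Cl'$.
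\end{corollary}

\begin{proof}
Multiplication by $\Pm$ does not increase the $\ell^1$-norm. If $x$ and $y$ share a cluster of $\Cl$, then $L_{t'}(x,y)\leq L_t(x,y)\leq2\epsilon<2-\epsilon$. By Lemma~\ref{lem:pair}, they share a cluster of $\Cl'$.
\end{proof}

\begin{definition}
Given a family of latent clusterings, let $A_\epsilon$ be the union of their sets $\Ie$. For $t\in A_\epsilon$, let $\Cl_t$ be the member of the family with $t\in\Ie(\Cl_t)$. The \emph{MELD data model}~\cite{MP} is $\mathrm{MELD}_\epsilon(X)=\{\Cl_t:t\in A_\epsilon\}$.
\end{definition}

Murphy and Polk assume disjoint intervals in order to make $\Cl_t$ unique. They also assume hierarchical structure in order to prove that the number of clusters is non-increasing in $t$ \cite[Proposition 3.2]{MP}. Corollary~\ref{cor:nested} gives both conclusions without these assumptions.

\subsection{Comparison to Related Proofs}

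The argument in~\cite{MM,MP} compares each row of $\Pm^t$ with a row of $\Sm^\infty$ and passes to $\ell^2$ through $\gamma(t)$. This gives (a). Part (b) is then deduced by bounding $\gamma(t)$ from above and $\|s_x\|_\nu$ from below. Our proof of (b) bypasses (a) and uses none of these objects. The telescoping sum \eqref{eq:telescope} and the use of $\kappa$ come from Meyer's argument~\cite{Meyer}. Our proof of (a) is a condensed form of the arguments in~\cite{Meyer,MM}.

Two other works are close to ours. Cowen, Devkota, Hu, Murphy, and Wu~\cite{CDHMW} estimate $\ell^1$-norms of the vectors $(e_x-e_y)\Pm^t$ summed over time, using $\Sm^\infty$ and Meyer's theorem. Murphy and Polk themselves remark that $\ell^1$ may be the more natural setting.

Hashemian~\cite{Hashemian} compares pairs of rows with those of a chain confined to a cluster, and obtains a between-cluster bound from exit probabilities and the Cauchy--Schwarz inequality. That work is set in $L^2$ under spectral gap hypotheses. Its within-cluster bound involves the stationary mass of the cluster rather than $\pi_{\min}$. Section~\ref{sec:ex1} shows that a bound of this form is not available for general finite reversible chains.

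\section{Performance Guarantees for Multiscale Clustering}\label{sec:mlund}

\subsection{Performance Guarantees on the LUND Clustering Algorithm}

Fix a latent clustering $\Cl$ and a time $t$. The \emph{mode} of a cluster is its densest point. We use the following quantities:
\begin{itemize}
\item $m$ and $M$ are the least and greatest densities of a mode, and $q\leq M$ is the greatest density of a non-modal point;
\item $d$ is the least diffusion distance between two distinct points of the same cluster;
\item $\rho_-$ and $\rho_+$ are the least and greatest values of $\rho_t$ among the $K$ points of highest score.
\end{itemize}
Assume $\Din>0$, as the condition in~\cite{MP} implicitly does, and define
\begin{equation}\label{eq:theta}
\Theta_t=\min\left\{\frac{\rho_-}{\rho_+}\Big(\frac mM\Big)^2,\ \ \frac{mM}{q^2}\cdot\frac{p_{\min}}{M}\,\frac{d}{\Din}\right\}.
\end{equation}
The threshold printed in~\cite{MP} is \eqref{eq:theta} without the factor $mM/q^2$. The proof there uses $q\leq m$, in which case this factor is at least $1$. The next proof merges the mode and ratio estimates of~\cite{MM} and the labeling argument of~\cite{MP} into one comparison of two ranges of scores.

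\begin{prop}\label{prop:lund}
If $\Din/\Dbtw<\Theta_t$, then $\hat\Cl_t=\Cl$.
\end{prop}

\begin{proof}
The hypothesis implies $d>0$ and $\Din<\Dbtw$. A non-modal point has a denser point in its own cluster, so its nearest denser point lies in that cluster, and its score lies in $[p_{\min}d,\,q\Din]$. A mode has no denser point in its own cluster, so its score is at least $m\Dbtw$. By \eqref{eq:theta} and $q\leq M$,
\[
\frac{m\Dbtw}{q\Din}>\max\left\{\frac{M\rho_+}{m\rho_-},\ \frac{q\Din}{p_{\min}d}\right\}\geq1 .
\]
Hence the modes have the $K$ highest scores, and these lie in $[m\rho_-,M\rho_+]$. The display now shows that $\mathcal{D}_K/\mathcal{D}_{K+1}$ exceeds every ratio of two modal scores and every ratio of two non-modal scores. So $\hat K=K$, and the modes receive distinct labels. Every other point takes its label from a denser point in its own cluster, and thus, by induction, from its mode.
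\end{proof}

\subsection{Performance Guarantees on the M-LUND Clustering Algorithm}

The three parts of the next theorem correspond to Propositions 4.2, 4.3, and 4.4 of~\cite{MP}. The deductions of (b) and (c) from (a) follow that paper.

\begin{theorem}[Recovery]\label{thm:mlund}
Let $\Pm$ be reversible, and suppose that $\eta_\epsilon<\Theta_t$ for the clustering $\Cl_t$ at every sampled time $t\in A_\epsilon$.
\begin{enumerate}[(a)]
\item We have $A_\epsilon\subset[1,\beta^T)$, and $\hat\Cl_t=\Cl_t$ at every sampled time $t\in A_\epsilon$.
\item Every clustering in $\mathrm{MELD}_\epsilon(X)$ with $\beta t_-\leq t_+$ is extracted at least once.
\item Suppose that some $t\in J\cap A_\epsilon$ satisfies, for all $r\in J\setminus A_\epsilon$,
\[
\frac1{|J|}\sum_{s\in J}\big[I(\hat\Cl_r,\hat\Cl_s)-I(\hat\Cl_t,\hat\Cl_s)\big]<\frac12\big[H(\hat\Cl_r)-H(\hat\Cl_t)\big].
\]
Then the clustering selected by M-LUND belongs to $\mathrm{MELD}_\epsilon(X)$.
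\end{enumerate}
\end{theorem}

\begin{proof}
(a) Recovery follows from Theorem~\ref{thm:main}(b) and Proposition~\ref{prop:lund}. For the inclusion, let $t\in A_\epsilon$, and take $x$ and $y$ in different clusters of $\Cl_t$. On row vectors, $\Pm$ is self-adjoint for the weight $1/\pi$, and $e_x-e_y$ is orthogonal to $\pi$. Therefore
\[
1<L_t(x,y)\leq\|(e_x-e_y)\Pm^t\|_{1/\pi}\leq|\omega_2|^t\sqrt{2/\pi_{\min}} .
\]
So $|\omega_2|^t>\tau\pi_{\min}/2$, and hence $t<\beta^T$.

(b) Take $t\in\Ie$ and the least $j\geq0$ with $\beta^j\geq t_-$. By (a), $j\leq T$. Either $\beta^j=1\leq t_+$ or $\beta^j<\beta t_-\leq t_+$. Rounding $\beta^j$ toward $t$ gives a sampled time in $\Ie$, and (a) applies.

(c) By the definition of VI, the displayed inequality is equivalent to $V(t)<V(r)$. Thus every minimizer of $V$ lies in $A_\epsilon$, and (a) applies.
\end{proof}

When $n_\nu\leq2n$, we have seen that $\eta_\epsilon\leq\epsilon/(1/\sqrt n-\epsilon)$. So, if also $q^2\leq mM$ at the sampled times in $A_\epsilon$, the ``usual setup'' of~\cite{MP} implies the hypothesis of Theorem~\ref{thm:mlund}. The lower bound on $\delta$ in that setup is not needed.

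\section{Synthetic Examples}\label{sec:examples}

This section shows that the printed statements fail without the corrections. In both examples $h\to0^+$, and $f\asymp g$ means that $f/g$ stays between two positive constants.

\subsection{Data with a Low-Degree Point}\label{sec:ex1}

Let $\nu=1/\pi$ and $\Cl=\{\{x_1,x_2\},\{x_3\}\}$, and take the weight matrix $\Wm$ below. With $g=h/(1+2h)$,
\[
\Wm=\begin{bmatrix}1&h&h\\h&h&0\\h&0&1\end{bmatrix},\qquad
\Sm=\begin{bmatrix}1-g&g&0\\ 1/2&1/2&0\\0&0&1\end{bmatrix},\qquad
\Zm=\begin{bmatrix}1&-2g&0\\1&1&0\\0&0&1\end{bmatrix}.
\]
Then $\lambda=1/2-g$, $\kappa\to4$, and $\delta=O(h)$. Fix $\epsilon=1/4$ and $t=6$, so that $t\in\Ie$ for small $h$.

We have $\pi(x_2)\asymp h$, while $\pi(x_1)$ and $\pi(x_3)$ tend to $1/2$. Also $(\Pm^t)_{22}\geq2^{-6}$, while $(\Pm^t)_{12}$ and $(\Pm^t)_{32}$ are $O(h)$. It follows that $D_t(x_1,x_2)\asymp h^{-1/2}$ and $D_t(x_1,x_3)\to2$. So \eqref{eq:sep} fails, and so does the printed bound $\Din\leq2\gamma(t)\epsilon/\sqrt n\leq2\epsilon$. The order $\sqrt{n_\nu}$ in Theorem~\ref{thm:main}(b) is attained.

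Recovery fails here as well. If $p$ is constant and ties are broken by index, then $\Theta_t=1>\epsilon/(1/\sqrt3-\epsilon)$. Yet $x_1$ and $x_2$ share the highest score, so LUND gives them different labels.

\subsection{Data with Clusters of Unequal Density}\label{sec:ex2}

Let $R\to\infty$ and $h=e^{-R^2}$. Consider the points
\[
x_1=(0,0),\quad x_2=(-1,0),\quad x_3=(R,1-\sqrt h),\quad x_4=(R,-1-\sqrt h),
\]
with $W_{xy}=e^{-\|x-y\|_2^2}$ and the single latent clustering $\Cl=\{\{x_1,x_2\},\{x_3,x_4\}\}$. Let $p(x)$ be proportional to the sum of $e^{-\|x-y\|_2^2/\sigma_0^2}$ over the two nearest neighbors $y\neq x$, where $\sigma_0=3/R$. The densities of $x_1,\dots,x_4$ are strictly decreasing and have orders $1,1,h^{1/3},h^{1/3}$.

The matrices $\Pm$ and $\Sm$ are within $O(h)$ of a symmetric block-diagonal matrix $\Pm_0$. Its blocks have eigenvalues $1$ and $(1-w)/(1+w)$, where $w=e^{-1}$ or $w=e^{-4}$ is the weight inside the pair. Hence $\pi$ tends to the uniform distribution, $\lambda$ is bounded away from $0$ and $1$, and $\kappa=O(1)$ for normalized eigenvectors of the blocks. Also $\delta\asymp h$. Set $\beta=\lceil R^3\rceil$ and $\epsilon=2\delta\beta\asymp hR^3$. Since $\kappa\lambda^\beta=O(h^2)$, the time $\beta$ lies in $\Ie$, and it is the only sampled time that does.

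\paragraph{The constant.} Use the counting measure and $t=\beta$. Then $G_t\leq1$, $\|r_x\|_1\leq\epsilon\to0$, and each $s_x$ tends to the uniform distribution on a pair. So $\Dbtw\to1$ and $\|s_x\|_2\to1/\sqrt2$. No constant larger than $\sqrt2$ is possible in Theorem~\ref{thm:main}(a).

\paragraph{The density factor.} We compute with $\nu=1/\pi$. The counting measure changes distances by bounded factors, so the conclusions hold for it too. Let $\psi_i$ be the right eigenvectors of $\Pm$, orthonormal with respect to $\pi$, so that~\cite{CL}
\[
D_t(x,y)^2=\sum_{i=2}^4\omega_i^{2t}\big(\psi_i(x)-\psi_i(y)\big)^2 .
\]
The matrix $\Pm$ is similar to a symmetric matrix of the form $\Pm_0+O(h)$. Hence $\omega_2=1-O(h)$, the moduli of $\omega_3$ and $\omega_4$ are bounded away from $1$, and $\psi=\psi_2$ tends to $(1,1,-1,-1)$ after a choice of sign.

Let $c_x=O(h)$ be the total weight from $x$ to the other pair. Directly from the coordinates, $c_{x_1}-c_{x_2}\asymp h$ and $c_{x_3}-c_{x_4}\asymp h^{3/2}$. The eigenvector equation reads
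\[
\sum_yW_{xy}\big(\psi(x)-\psi(y)\big)=(1-\omega_2)\,\psi(x)\sum_yW_{xy} .
\]
It first shows that $\psi(x)-\psi(x')=O(h)$ for each pair $\{x,x'\}\in\Cl$. Subtracting the equations at $x$ and $x'$ then gives
\[
2w\big(\psi(x)-\psi(x')\big)=\pm(c_x-c_{x'})\big(\psi(x_1)-\psi(x_3)\big)+O(h^2).
\]
Uniformly in $t\geq\beta$, we have $\omega_2^{-t}D_t(x,y)=|\psi(x)-\psi(y)|+O(h^2)$. This quantity therefore has order $h$ inside the first pair, $h^{3/2}$ inside the second pair, and $1$ between the pairs.

At $t=\beta$, the threshold printed in~\cite{MP} has order $\min\{h^{2/3},h^{5/6}\}$, which exceeds $\epsilon/(1/2-\epsilon)$. The condition on $\delta$ in that paper reads $\beta<\log_{\omega_2}(\tau\pi_{\min}/2)$, and it holds because $1-\omega_2=O(h)$. So the printed hypotheses are satisfied.

However, for every $t\geq\beta$, the scores of $x_1,x_3,x_2,x_4$, divided by $\omega_2^t$, have orders
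\[
1,\qquad h^{1/3},\qquad h,\qquad h^{11/6}.
\]
The last consecutive ratio is the largest, so $\hat K=3$. At $t=0$ and $t=1$, all distances between distinct points have order $1$, because $\Pm_0$ is invertible. Then $\hat K=2$, and $x_1$ and $x_2$ receive different labels. Thus $\Cl$ is extracted at no sampled time, contrary to \cite[Proposition 4.2]{MP}.

\section{Conclusions and Future Work}\label{sec:conclusion}

The separation theorem for the MELD model reduces to one dichotomy: during $\Ie$, two rows of $\Pm^t$ are at $\ell^1$ distance at most $2\epsilon$ or at least $2-\epsilon$, according to whether their points share a cluster. The same dichotomy makes the model well defined and hierarchical, and it places the model inside the time horizon of M-LUND.

The proof of Lemma~\ref{lem:pair} does not use the formula for the stochastic complement. It applies to any block-diagonal stochastic matrix with primitive, diagonalizable blocks. It would be useful to know which such matrix gives the longest interval $\Ie$. A second question is whether the worst-case quantity $\delta$ can be replaced by an average escape probability, at the price of mislabeling a small fraction of the points.

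\end{document}
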